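\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Mone}{M_{\mathrm{one}}}
\numberwithin{table}{section}

\begin{document}

\title{A Sharp Singleton-Type Bound for Codes with\\ One-Sided $(r,\delta)$-Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code has one-sided $(r,\delta)$-locality if each symbol is determined by
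any $r$ of its $r+\delta-2$ helpers.  This is what remains of the
local-distance constraints in the three-block linear program of Kang and
Xiong when they are imposed only on pairs of codewords that differ at the
recovered coordinate.  We show that linear codes with this property still
obey the Singleton-type bound of Prakash et al., that nonlinear codes need
not, and we find the bound that replaces it.  For $r\ge2$ and $\delta\ge3$,
a $q$-ary code of length $n\ge r+\delta-1$ with $q^k$ words, $k$ a positive
integer, satisfies
\[
 d\le n-k+1-\min\Bigl\{\bigl(\lceil k/r\rceil-1\bigr)(\delta-1),\
 \bigl\lceil (k-1)/(r-1)\bigr\rceil\Bigr\}.
\]
For every $k$, equality holds for all large $n$ divisible by $r+\delta-1$,
over suitable large alphabets.  The second term does not depend on $\delta$
and is attained by additive codes, which can exceed the three-block optimum
by a power of $q$.  Over unrestricted alphabets, the optimal asymptotic rate
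equals the usual Singleton-type rate at small relative distance.  For
$3\le\delta\le r+1$ and $r\ge3$ it is strictly larger at relative distance
near one, where we determine its slope.
\end{abstract}

\begin{IEEEkeywords}
Locally recoverable codes, Singleton-type bounds, nonlinear codes, additive
codes, three-block distance distribution.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In a locally recoverable code (LRC), a lost symbol can be rebuilt by reading
$r$ other symbols \cite{gopalan2012}.  Prakash, Kamath, Lalitha, and Kumar
\cite{prakash2012} made such repair robust to further failures.  They ask
that each coordinate $i$ have a set $S_i$ of at most $r+\delta-2$ helpers
such that the projection of the code onto $T_i=\{i\}\cup S_i$ has minimum
distance at least $\delta$.  We call this \emph{local-distance}
$(r,\delta)$-locality.  A $q$-ary code of length $n$, size $q^k$ with $k$ a
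positive integer, and minimum distance $d$ that has this property satisfies
\begin{equation}
 d\le n-k+1-\bigl(\lceil k/r\rceil-1\bigr)(\delta-1),
\label{eq:pklk}
\end{equation}
whether it is linear \cite{prakash2012} or not \cite{westerback2015}.

Kang and Xiong \cite{kx2026} bound arbitrary LRCs by a linear program (LP)
that treats the recovered coordinate separately from its helpers.  For each
coordinate $i$ and each pair of codewords $(x,y)$, they record
\[
 a=d_{S_i}(x,y),\qquad
 c=d_{[n]\setminus T_i}(x,y),\qquad
 b=\1_{\{x_i\ne y_i\}},
\]
where $d_E$ is the Hamming distance on the coordinate set $E$.  Locality
forbids the pairs with $1\le a+b<\delta$.  In these variables the condition
falls into two halves.  The half with $b=1$ says that any $r$ of the
$r+\delta-2$ helpers determine $x_i$, which is the whole repair guarantee
for coordinate $i$.  The half with $b=0$ concerns pairs that agree at $i$,
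and it plays no part in repairing $x_i$.

We ask what the second half costs.  Say that a code has \emph{one-sided}
$(r,\delta)$-locality if it satisfies the first half at every coordinate.
Such a code has the same number of helpers per symbol as before, and after
any $\delta-1$ erasures it still repairs each lost symbol with $r$ reads.
Must it satisfy \eqref{eq:pklk}?

It must if it is linear.  For general codes, the number of redundant symbols
that locality forces per information symbol falls from about
$(\delta-1)/r$ to about $1/(r-1)$, provided that the code is long compared
with its dimension and the alphabet is large.  In that regime, once each
symbol has one spare helper, further spare helpers cost essentially nothing.

Our results, for $r\ge2$, $\delta\ge3$, and $n\ge r+\delta-1$, are the
following.

\begin{enumerate}[label=(\roman*)]
\item Linear codes with one-sided locality satisfy \eqref{eq:pklk}.
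Arbitrary codes of size $q^k$ with one-sided locality satisfy
\begin{equation}
 d\le n-k+1-\min\left\{\Bigl(\Bigl\lceil\frac kr\Bigr\rceil-1\Bigr)(\delta-1),\
 \Bigl\lceil\frac{k-1}{r-1}\Bigr\rceil\right\}.
\label{eq:main}
\end{equation}
For all $k,r,\delta$, this is attained for every sufficiently large $n$
divisible by $r+\delta-1$, over suitable large alphabets.

\item If $(r,\delta)\ne(2,3)$, then for all but an explicit finite set of
values of $n-d$, the maximum code size is exactly
\[
 q^{\,1+(n-d)(r-1)/r}
\]
for all $n$ large compared with $n-d$ and for infinitely many $q$.  The
optimal codes are additive.  Whenever this exponent is larger than
\eqref{eq:pklk} allows, they exceed the optimum of the three-block LP by a
power of $q$.  For $(r,\delta)=(2,3)$ we give an explicit optimal code of
length ten that is at least four times as large as any local-distance LRC
with the same parameters.

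\item Let $\rho(\Delta)$ be the optimal asymptotic rate at relative distance
$\Delta$ over unrestricted alphabets.  For small $\Delta$ it equals the
value $r(1-\Delta)/(r+\delta-1)$ given by \eqref{eq:pklk}.  If
$\delta\le r+1$, then $\rho(\Delta)/(1-\Delta)\to1-1/r$ as $\Delta\to1$.
\end{enumerate}

For $\delta=2$, one-sided locality is ordinary functional locality.  Kang,
Xiong, Hsieh, and Lai note that this is weaker than the local-distance
condition \cite{kxhl2026}, but \eqref{eq:pklk} is known to survive in that
case \cite{papailiopoulos2012,forbes2013}.  Codes with local regeneration
\cite{kamath2012} and the moment LP of \cite{lwx2026} use the local-distance
condition.  Wang and Zhang \cite{wang2014} exceed \eqref{eq:pklk} with linear
codes by giving each symbol $\delta-1$ disjoint repair sets, and thus up to
$r(\delta-1)$ helpers; see also \cite{pamies2013}.  Ahmad and Wang study
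unavailable helpers for regenerating codes \cite{ahmad2015}.  We know of no
earlier codes that keep the helper count and repair guarantee of
\cite{prakash2012} and violate \eqref{eq:pklk}.

Several ingredients are borrowed.  Mazumdar bounds storage codes through
their recovery digraphs \cite{mazumdar2014}, and the random ordering in
Lemma~\ref{lem:closed} is used in \cite{ackerman2010,tbf2016}.  In our codes
two nodes share one subsymbol, as in Tanner codes \cite{tanner1981},
minimum-bandwidth regenerating codes \cite{rashmi2011}, and fractional
repetition codes \cite{elrouayheb2010}.  The closest construction is that of
Silberstein and Etzion \cite{silberstein2015}, who obtain the file size
$(r-1)s+1$ from $s$ nodes of an $r$-regular graph of large girth.  Their
nodes have no spare helpers.  We obtain the same file size with any number
of spare helpers, and prove the matching converse.

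Section~\ref{sec:preliminaries} defines one-sided locality and treats linear
codes.  Section~\ref{sec:bound} proves the upper bounds, and
Section~\ref{sec:lp} estimates the three-block LP for large alphabets.
Section~\ref{sec:exact} gives the attaining codes and the exact sizes.
Section~\ref{sec:asymptotic} treats asymptotic rates.

\section{One-sided locality and entropy deficiency}
\label{sec:preliminaries}

Let $q$ be a prime power and let $\C\subseteq\F_q^n$ be a code of size
$M\ge2$ and minimum distance at least $d$.  A code is \emph{linear} if it is
an $\F_q$-subspace and \emph{additive} if it is a subgroup.  Throughout,
\[
 r\ge2,\qquad \delta\ge3,\qquad
 R=r+\delta-1\le n,\qquad h=R-1,\qquad s=n-d+1.
\]
Thus any $s$ coordinates determine a codeword.

\begin{definition}[one-sided locality]
\label{def:one-sided}
The code $\C$ has one-sided $(r,\delta)$-locality if for every $i\in[n]$
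there is a set $S_i\subseteq[n]\setminus\{i\}$ with $|S_i|\le h$ such that
\[
 x_i\ne y_i\quad\Longrightarrow\quad d_{S_i}(x,y)\ge\delta-1
 \qquad(x,y\in\C).
\]
We write $\Mone(q,n,d,r,\delta)$ for the largest size of such a code.
\end{definition}

Enlarging $S_i$ preserves this condition, so we always take $|S_i|=h$ and
put $T_i=\{i\}\cup S_i$.  Two words differ in at most $\delta-2$ places of
$S_i$ exactly when they agree in at least $r$ of them.  Hence the definition
says that $x_i$ is a function of $x|_J$ for every $r$-subset
$J\subseteq S_i$.

For integers $\sigma\ge1$, put
\begin{equation}
 \kappa(\sigma)=r\lfloor\sigma/R\rfloor+\min\{r,\ \sigma\bmod R\},
 \qquad
 \lambda(\sigma)=\sigma-\frac{\sigma-1}{r},
\label{eq:kappa-lambda}
\end{equation}
and let $\kappa(\sigma)=0$ for $\sigma\le0$.  For an integer $k\ge1$,
\begin{equation}
\begin{aligned}
 k\le\kappa(s)&\iff s-k\ge(\lceil k/r\rceil-1)(\delta-1),\\
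 k\le\lambda(s)&\iff s-k\ge\lceil(k-1)/(r-1)\rceil .
\end{aligned}
\label{eq:translate}
\end{equation}
We use two known results on local-distance locality.  First, every code with
that property has $M\le q^{\kappa(s)}$; see \cite{westerback2015} and
\cite[Eq.~(1)]{lwx2026}.  Second, if $R\mid n$, $d\ge\delta$, and $q$ is
large enough, then some linear code with that property has dimension
$\kappa(s)$ \cite{prakash2012}.

For linear codes, the argument of \cite{prakash2012} needs only the
one-sided condition.

\begin{proposition}[linear codes]
\label{prop:linear}
A linear code of dimension $k$ with one-sided $(r,\delta)$-locality
satisfies \eqref{eq:pklk}.
\end{proposition}

\begin{proof}
For $U\subseteq[n]$, let $\C_U$ be the subcode vanishing on $U$.  Start with
$U=\varnothing$.  While $\C_U\ne0$, choose a coordinate $i$ at which $\C_U$
is not identically zero, and put $N=T_i\setminus U$ and
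$k_N=\dim\C_U|_N$.  The code $\C_U|_N$ has an information set containing
$i$.  Hence some $x\in\C_U$ has $x_i\ne0$ and weight at most $|N|-k_N+1$ on
$T_i$.  By one-sided locality this weight is at least $\delta$, so
\[
 |N|\ge k_N+\delta-1,\qquad k_N\le r.
\]
Replace $U$ by $U\cup N$, which lowers $\dim\C_U$ by $k_N$.

The process takes $m\ge\lceil k/r\rceil$ steps.  Just before the last step,
$\C_U$ has some dimension $k'\ge1$, and $|U|\ge k-k'+(m-1)(\delta-1)$.  The
Singleton bound for $\C_U$ gives
$d\le n-|U|-k'+1\le n-k+1-(m-1)(\delta-1)$.
\end{proof}

For general codes we use entropy.  Let $X$ be uniform on $\C$, and write
$H(W\mid U)$ for the conditional entropy of $X|_W$ given $X|_U$, in base
$q$.  The \emph{deficiency} of $U\subseteq[n]$ is
\[
 \eta(U)=|U|-H(U).
\]
For disjoint $U$ and $W$,
\begin{equation}
 \eta(U\cup W)-\eta(U)=|W|-H(W\mid U)\ge0.
\label{eq:monotone}
\end{equation}
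A set of size at most $s$ extends to one of size $s$, which has entropy
$\log_qM$.  Therefore
\begin{equation}
 \log_qM\le s-\eta(U)\qquad\text{whenever }|U|\le s.
\label{eq:deficiency-bound}
\end{equation}
We also use Han's inequality \cite{han1978}: if $J'$ is a uniformly random
$j$-subset of $J$, where $1\le j\le|J|$, then
\begin{equation}
 H(J\mid U)\le\frac{|J|}{j}\,\mathbb E\,H(J'\mid U).
\label{eq:han}
\end{equation}

\section{The helper digraph and the size bound}
\label{sec:bound}

Fix a code with one-sided $(r,\delta)$-locality.  Its \emph{helper digraph}
has vertex set $[n]$ and an arc $i\to u$ for each $u\in S_i$.  A set $B$ is
\emph{closed} if no arc leaves it.  A nonempty closed set has at least $R$
elements, and we call a closed set of size $R$ a \emph{group}.  A group
equals $T_i$ for each of its members $i$.  Hence distinct groups are
disjoint, and a group that meets a closed set lies inside it.

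By \eqref{eq:deficiency-bound}, we need a small set of large deficiency.  We
build it from a closed set and part of one strongly connected component.

\subsection{Closed sets}

In an ordering of a closed set $B$, call $i$ \emph{late} if at least $r$ of
its helpers precede it, or equivalently if at most $\delta-2$ of them follow
it.  Let $L(B)$ be the largest number of late elements in any ordering.  A
late symbol is determined by its predecessors, so \eqref{eq:monotone} gives
\begin{equation}
 \eta(B)\ge L(B).
\label{eq:late}
\end{equation}

\begin{lemma}[closed sets]
\label{lem:closed}
There is a constant $\gamma=\gamma(r,\delta)\in(0,1)$ with the following
property.  If $B$ is closed and $n'$ of its elements lie in no group, then
\[
 L(B)\ge\frac{\delta-1}{R}|B|+\gamma n'.
\]
\end{lemma}

\begin{proof}
In a uniformly random ordering, $i$ is late when it is among the last
$\delta-1$ elements of $T_i$.  The expected number of late elements is thus
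$(\delta-1)|B|/R$.  We improve this ordering by local moves.

Let $u\in B$ lie in no group.  Since $T_u$ is not closed, some $v\in S_u$
has $T_v\ne T_u$.  Choose $w\in T_u\setminus T_v$, and choose
$D\subseteq S_u\setminus\{v\}$ with $|D|=\delta-2$ and $w\in D\cup\{u\}$.
Consider an ordering that ends with $u$, then $v$, then the elements of $D$.
In it $u$ is not late.  Now exchange $u$ and $v$.  Then $u$ is late.  So is
$v$, since it is followed by $\delta-1$ elements and one of them, $w$, is
not its helper.  No other element changes status.  Thus there is an ordering
in which moving $u$ increases the number of late elements.

Within $B$, every arc that ends outside the groups also starts outside the
groups.  There are at most $hn'$ such arcs, so at least $n'/2$ of the
elements outside the groups have in-degree at most $2h$ within $B$.  For
such an element $u$, the set
\[
 Z_u=\bigcup_{v\in B:\ u\in T_v}T_v
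\]
has at most $\mu=h(2h+1)+1$ elements.  Choosing greedily, we obtain a set
$I$ of at least $n'/(2\mu)$ such elements, no two of which lie in a common
$T_v$ with $v\in B$.

For $u\in I$, let $L_u$ count the late elements $v$ with $u\in T_v$.  No
element is counted by two of these numbers.  Moreover, $L_u$ depends only on
the relative order of $Z_u$, and $Z_u\cap I=\{u\}$.  Starting from a random
ordering, move each $u\in I$ in turn to a position that maximizes $L_u$.
This move affects only the elements $v$ with $u\in T_v$, and it leaves the
relative order of every other $Z_{u'}$ unchanged.  By the second paragraph,
it gains at least one late element with probability at least $1/\mu!$.  The
lemma follows with $\gamma=1/(2\mu\cdot\mu!)$.
\end{proof}

\subsection{Growth inside a component}

Let $\Lambda$ be the set of finite sums of integers from $\{r,r+1,\ldots,h\}$,
that is,
\[
 \Lambda=\{jr+p:\ j\ge0,\ 0\le p\le j(\delta-2)\}.
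\]
It contains $0$, the integers $jr$ and $jr+1$ for all $j\ge1$, and every
integer at least $r\lceil(r-1)/(\delta-2)\rceil$.

The next lemma grows a set against the direction of the arcs.  Each step
adds a symbol that already has a helper in the set, together with some of
its other helpers.

\begin{lemma}[growth]
\label{lem:growth}
Let $B$ and $P$ be disjoint, with $B\cup P$ closed and $P$ strongly
connected.  If $m\in\Lambda$ and $m+1\le|P|$, then some $W\subseteq P$ of
size $m+1$ satisfies
\[
 \eta(B\cup W)\ge\eta(B)+\frac mr.
\]
\end{lemma}

\begin{proof}
Call a nonempty set $W\subseteq P$ \emph{good} if
$\eta(B\cup W)\ge\eta(B)+(|W|-1)/r$.  Singletons are good.  It suffices to
prove the following claim for $0\le p\le\delta-2$: if $W$ is good and
$|W|+r+p\le|P|$, then there is a good set of size $|W|+r+p$.  We use
induction on $p$.

Since $P$ is strongly connected, some $z\in P\setminus W$ has a helper
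$w\in W$.  Put $U=B\cup W$ and $g=H(z\mid U)$.  If $p\ge1$ and
$g\le1-1/r$, then $W\cup\{z\}$ is good by \eqref{eq:monotone}, and we apply
the claim for $p-1$ to it.

We may therefore assume that $p=0$ or $g>1-1/r$.  In either case
\begin{equation}
 \frac{gp}{r-1}\ge\frac pr.
\label{eq:gp}
\end{equation}
Choose $J\subseteq S_z\setminus\{w\}$ with $|J|=r-1+p$.  For each
$(r-1)$-subset $J'\subseteq J$, the symbols in $J'\cup\{w\}$ determine
$X_z$.  Hence
\[
 H(J'\mid U\cup\{z\})=H(J'\mid U)-g\le|J'\setminus U|-g.
\]
Han's inequality \eqref{eq:han} with $j=r-1$ now gives
\[
 H(J\mid U\cup\{z\})\le|J\setminus U|-\frac{r-1+p}{r-1}\,g.
\]
By \eqref{eq:monotone} and \eqref{eq:gp},
\begin{align*}
 \eta(U\cup\{z\}\cup J)-\eta(U)
 &=(1-g)+|J\setminus U|-H(J\mid U\cup\{z\})\\
 &\ge1+\frac{gp}{r-1}\ge\frac{r+p}{r}.
\end{align*}
We have added at most $r+p$ elements, and they lie in $P$ because $B\cup P$
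is closed.  Adding arbitrary further elements of $P$ gives a good set of
size exactly $|W|+r+p$.
\end{proof}

\subsection{The upper bounds}

Call a positive integer $\sigma$ \emph{exceptional} if $\delta=3$ and either
\[
 \sigma=2r+2,\qquad\text{or}\qquad r=2\ \text{ and }\ \sigma\equiv2\pmod4.
\]
For exceptional $\sigma$, \eqref{eq:kappa-lambda} gives
$\kappa(\sigma)=\sigma-(\sigma-2)/r=\lambda(\sigma)+1/r$.

\begin{proposition}[sets of large deficiency]
\label{prop:deficient}
Let $1\le\sigma\le n$ and $\sigma-1\in\Lambda$.  There is a set $U$ with
$|U|\le\sigma$ and
\[
 \eta(U)\ge
 \begin{cases}
 (\sigma-1)/r,&\sigma\text{ not exceptional},\\
 (\sigma-2)/r,&\sigma\text{ exceptional}.
 \end{cases}
\]
\end{proposition}

\begin{proof}
Take a maximal chain of closed sets from $\varnothing$ to $[n]$.  Let $B$ be
its last member of size less than $\sigma$, and let $B\cup P$ be the next
member, with $P$ disjoint from $B$.  For $i\in P$, the union of $B$ with the
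vertices reachable from $i$ is closed, so it equals $B\cup P$ by maximality.
A path that enters $B$ stays there.  Hence $P$ is strongly connected.

Put $\beta=|B|$, let $m$ be the largest element of $\Lambda$ with
$m\le\sigma-\beta-1$, and put $e=\sigma-\beta-1-m$.  From the elements of
$\Lambda$ listed above,
\begin{equation}
 e\le r-1,\qquad\text{with equality only if }\sigma=\beta+r.
\label{eq:rounding}
\end{equation}
Since $m+1\le\sigma-\beta\le|P|$, Lemma~\ref{lem:growth} and
\eqref{eq:late} give a set $U$ of size at most $\sigma$ with
\begin{equation}
 \eta(U)\ge L(B)+\frac mr
 =\frac{\sigma-1}{r}+\frac{rL(B)-\beta-e}{r}.
\label{eq:assembled}
\end{equation}
If $\beta=0$, then $e=0$ and we are done.  Otherwise $\beta\ge R$.  Since
$r(\delta-1)-R=(r-1)(\delta-2)-1$, Lemma~\ref{lem:closed} gives
\begin{equation}
 rL(B)-\beta\ge\frac{\beta}{R}\bigl((r-1)(\delta-2)-1\bigr)+r\gamma n',
\label{eq:surplus}
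\end{equation}
where $n'$ elements of $B$ lie in no group.

If $\delta\ge4$, the right-hand side is at least $2r-3\ge r-1\ge e$, and we
are done.  If $\delta=3$, it is at least $r-2\ge e-1$, so
$\eta(U)\ge(\sigma-2)/r$.  Suppose in this case that the last term of
\eqref{eq:assembled} is negative.  Its numerator is an integer, so $e=r-1$
and $rL(B)-\beta=r-2$.  The first equality gives $\sigma=\beta+r$ by
\eqref{eq:rounding}.  By \eqref{eq:surplus}, the second gives $n'=0$, so
that $R\mid\beta$, and it gives $\beta=R$ when $r\ge3$.  Since $R=r+2$, the
integer $\sigma$ is exceptional.
\end{proof}

\begin{theorem}[size bound]
\label{thm:size}
Let $r\ge2$, $\delta\ge3$, $n\ge R$, and $s=n-d+1$.  Every code with
one-sided $(r,\delta)$-locality satisfies
\begin{equation}
 \log_qM\le s-\lfloor(s-1)/r\rfloor.
\label{eq:size-floor}
\end{equation}
If $s-1\in\Lambda$, then $\log_qM\le\lambda(s)$ when $s$ is not exceptional,
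and $\log_qM\le\kappa(s)$ when $s$ is exceptional.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:deficient} with \eqref{eq:deficiency-bound}.
For \eqref{eq:size-floor}, take $\sigma=1+r\lfloor(s-1)/r\rfloor$.  This
value is not exceptional, because exceptional values are congruent to $2$
modulo $r$.  For the second statement, take $\sigma=s$.
\end{proof}

\begin{theorem}[Singleton-type bound]
\label{thm:singleton}
Let $r\ge2$, $\delta\ge3$, $n\ge R$, and let $k\ge1$ be an integer.  Every
code with one-sided $(r,\delta)$-locality and at least $q^k$ words satisfies
\eqref{eq:main}.
\end{theorem}

\begin{proof}
By \eqref{eq:translate}, we must show that
$k\le\max\{\kappa(s),\lambda(s)\}$.  If $s\le r$, then $k\le s=\kappa(s)$.
If $s-1\in\Lambda$, apply Theorem~\ref{thm:size}.

In the remaining case $s-1=jr+p$ with $j\ge1$ and $2\le p\le r-1$, so
$r\ge3$.  Put $\sigma=jr+1+\min\{j,2\}$.  Then $\sigma\le s$,
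$\sigma-1\in\Lambda$, and $\sigma$ is not exceptional.
Proposition~\ref{prop:deficient} gives a set $U$ with $|U|\le s$ and
$\eta(U)>j$.  Hence $k<s-j$.  Since $k$ is an integer,
$k\le s-j-1\le\lambda(s)$.
\end{proof}

\section{Comparison with the three-block LP}
\label{sec:lp}

We recall the program of \cite{kx2026}, which is defined for $d\ge\delta$.
It has nonnegative variables $A_\ell$ for $0\le\ell\le n$, and
$Y_{t,a,c,b}$ for $\delta\le t\le R$, $0\le a<t$, $0\le c\le n-t$, and
$b\in\{0,1\}$.  It maximizes $\sum_\ell A_\ell$ subject to $A_0=1$,
$A_\ell=0$ for $1\le\ell<d$, and
\begin{gather}
 \sum_t\sum_{a+c=\ell}Y_{t,a,c,0}=\frac{n-\ell}{n}A_\ell,
 \qquad
 \sum_t\sum_{a+c+1=\ell}Y_{t,a,c,1}=\frac{\ell}{n}A_\ell,
\label{eq:lp-centered}\\
 Y_{t,a,c,b}=0\qquad(1\le a+b<\delta),
\label{eq:lp-zero}\\
 \sum_{a,c,b}Y_{t,a,c,b}\,
 K_{p_1}(a;t-1,q)K_{p_2}(c;n-t,q)K_{p_3}(b;1,q)\ge0.
\label{eq:lp-positive}
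\end{gather}
Here $K_p(\,\cdot\,;m,q)$ is the $q$-ary Krawtchouk polynomial for length
$m$, and \eqref{eq:lp-positive} is imposed for all $t$ and all degrees.
There is also one collision inequality for each $t$, which we do not need.
The optimum is denoted by $U_{\mathrm{3blk}}(q,n,d,r,\delta)$.

\begin{proposition}[large-alphabet estimate]
\label{prop:lp}
There is a constant $C_n$, depending only on $n$, such that
\[
 U_{\mathrm{3blk}}(q,n,d,r,\delta)\le C_n\,q^{\kappa(n-d+1)}.
\]
\end{proposition}

\begin{proof}
Fix a feasible point and put $A_{\le\ell}=A_0+\cdots+A_\ell$.  For a given
$t$, partition $[n]$ into blocks $S,O,\{i\}$ of sizes $t-1,n-t,1$, and put
$T=S\cup\{i\}$.  Define $\phi\colon\F_q^n\to\mathbb R_{\ge0}$ by spreading
the mass $Y_{t,a,c,b}$ uniformly over the vectors with block weights
$(a,c,b)$.  If $\alpha$ has block weights $(p_1,p_2,p_3)$, then the Fourier
coefficient $\widehat\phi(\alpha)=\sum_z\phi(z)\chi_\alpha(z)$ is a positive
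multiple of the left-hand side of \eqref{eq:lp-positive}.  Hence
$\widehat\phi\ge0$.  Poisson summation gives
\[
 \Phi(E):=\sum_{\supp z\subseteq E}\phi(z)
 =q^{|E|-n}\sum_{\alpha|_E=0}\widehat\phi(\alpha).
\]
It follows that $\Phi(E)\le q^{|E\setminus E'|}\Phi(E')$ for
$E'\subseteq E$.  Also, $\Phi(E)\le A_{\le|E|}$ by \eqref{eq:lp-centered}.

Let $|E|=\ell$ and $|E\cap T|=j\ge\delta$.  Deleting one element gives
$\Phi(E)\le qA_{\le\ell-1}$.  Deleting $j-\delta+1$ elements of $E\cap T$
gives a set $E'$ with $\Phi(E')=\Phi(E\cap O)$, by \eqref{eq:lp-zero}.
Hence $\Phi(E)\le q^{j-\delta+1}A_{\le\ell-j}$ as well.  Each $Y_{t,a,c,1}$
is at most the sum of $\Phi(E)$ over the supports $E$ with block sizes
$(a,c,1)$, and it vanishes unless $a+1\ge\delta$.  The second identity in
\eqref{eq:lp-centered} therefore gives, for $\ell\ge d$,
\begin{equation}
 A_\ell\le n^32^n\max_{\delta\le j\le\min\{R,\ell\}}
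 \min\bigl\{qA_{\le\ell-1},\ q^{j-\delta+1}A_{\le\ell-j}\bigr\}.
\label{eq:lp-recursion}
\end{equation}

We show by induction that $A_{\le\ell}=O_n(q^{\kappa(\sigma)})$, where
$\sigma=\ell-d+1$.  This is clear for $\sigma\le0$.  For $1\le\sigma\le r$,
use the first term in \eqref{eq:lp-recursion}.  For $\sigma>r$, use the
second term together with
\[
 j-\delta+1+\kappa(\sigma-j)\le\kappa(\sigma).
\]
If $j\le\sigma$, this inequality holds because at most $\delta-1$ of any
$j\le R$ consecutive increments of $\kappa$ on the nonnegative integers
vanish.  If $j>\sigma$, its left-hand side is at most $r\le\kappa(\sigma)$.
Taking $\ell=n$ completes the proof.
\end{proof}

\section{Attaining codes and exact sizes}
\label{sec:exact}

Call a finite family $(V_i)$ of $r$-dimensional subspaces of a vector space
\emph{$s$-sparse} if
\[
 \dim\sum_{i\in J}V_i\ge(r-1)|J|+1\qquad(1\le|J|\le s).
\]
Call it \emph{covered} if every one-dimensional subspace of every member
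lies in another member.  Sparsity will give the minimum distance, and
covering will give the locality.

\begin{lemma}[sparse covered families]
\label{lem:family}
Let $F$ be a finite field and let $s\ge2$.  For every sufficiently large
$n$, there is an $s$-sparse covered family of $n$ subspaces over $F$.
\end{lemma}

\begin{proof}
Put $f=|F|$.  Choose $3f^N$ independent uniform $r$-tuples of vectors in
$F^N$.  Call a set of $j$ tuples, $1\le j\le s$, \emph{bad} if its $rj$
vectors span a space of dimension at most $(r-1)j$.  In a bad set, at least
$j$ of the vectors lie in the span of their predecessors.  Given the
predecessors, each such event has probability at most $f^{rj-N}$.  The
expected number of bad sets is thus at most
\[
 \sum_{j=1}^s(3f^N)^j\binom{rj}{j}f^{(rj-N)j}
 =\sum_{j=1}^s3^j\binom{rj}{j}f^{rj^2},
\]
which does not depend on $N$.  For large $N$, some outcome has fewer than
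$f^N$ bad sets.  Delete one tuple from each of them.  The spans of the
remaining tuples form an $s$-sparse family with more than $2f^N$ members.

As long as some one-dimensional subspace lies in exactly one or two members,
delete those members.  Each of the fewer than $f^N$ one-dimensional
subspaces is used at most once, so a nonempty family remains.  Let $n_1$ be
its size.  Every one-dimensional subspace of a member now lies in at least
three members.  Hence this family is covered, and it stays covered after one
member is removed.

We thus have $s$-sparse covered families of sizes $n_1$ and $n_1-1$.
Placing several families in the summands of a direct sum preserves both
properties.  Every $n\ge n_1^2$ is a sum of copies of $n_1$ and $n_1-1$.
\end{proof}

\begin{theorem}[additive construction]
\label{thm:construction}
Let $r\ge2$, $\delta\ge3$, and $s\ge2$, and let $F$ be a finite field with
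$|F|\ge h$.  For every sufficiently large $n$, and every power $Q$ of $|F|$
with $Q>rs\binom ns$, there is an additive code over $\F_q$, $q=Q^r$, with
one-sided $(r,\delta)$-locality, length $n$, minimum distance at least
$n-s+1$, and size $q^{\lambda(s)}$.
\end{theorem}

\begin{proof}
Take a family $V_1,\ldots,V_n\subseteq F^D$ from Lemma~\ref{lem:family}, and
a basis $v_{i,1},\ldots,v_{i,r}$ of each $V_i$.  Put $k_0=(r-1)s+1$.  For
each $s$-set $J\subseteq[n]$, choose $k_0$ linearly independent vectors
among the $v_{i,l}$ with $i\in J$.  For a $k_0\times D$ matrix $G$ of
indeterminates, the determinant of their images under $G$ is a nonzero
polynomial of degree $k_0$.  The product of these polynomials has degree
$k_0\binom ns<Q$, so it is nonzero at some $G$ over $\F_Q$.

Identify $\F_q$ with $\F_Q^r$, and encode a row vector $u\in\F_Q^{k_0}$ by
\[
 x_i=(uGv_{i,1},\ldots,uGv_{i,r})\qquad(i\in[n]).
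\]
Any $s$ coordinates determine $u$.  The code therefore has distance at least
$n-s+1$ and size $Q^{k_0}=q^{\lambda(s)}$.

Fix $i$.  For $h$ distinct elements $\alpha\in F$, put
$w_\alpha=\sum_{l=1}^r\alpha^{l-1}v_{i,l}$.  Any $r$ of these vectors form a
basis of $V_i$.  Since the family is covered, each $w_\alpha$ lies in some
$V_{j(\alpha)}$ with $j(\alpha)\ne i$.  Since it is $2$-sparse, two members
meet in dimension at most one, so the indices $j(\alpha)$ are distinct.  Let
$S_i$ consist of these $h$ indices.  The symbol $x_{j(\alpha)}$ determines
$uGw_\alpha$, and any $r$ of these values determine $x_i$.
\end{proof}

\begin{remark}[repair bandwidth]
Each helper sends one element of $\F_Q$.  A repair therefore downloads
exactly as much information as one code symbol.
\end{remark}

\begin{theorem}[exact values]
\label{thm:exact}
Let $r\ge2$ and $\delta\ge3$.
\begin{enumerate}[label=(\alph*)]
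\item Let $s\ge2$ be not exceptional, with $s-1\in\Lambda$, and fix a
characteristic.  For every sufficiently large $n$,
\[
 \Mone(q,n,n-s+1,r,\delta)=q^{\,s-(s-1)/r}
\]
for infinitely many $q$ of that characteristic.
\item For every integer $k\ge1$ and every sufficiently large $n$ divisible
by $R$, equality holds in \eqref{eq:main} for some code of size $q^k$, for
infinitely many $q$.  Divisibility is not needed when the second term
attains the minimum in \eqref{eq:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:size} and~\ref{thm:construction}.
In part (b), the repetition code handles $k=1$.  Let $k\ge2$.  If the second
term attains the minimum, apply Theorem~\ref{thm:construction} with
$s=k+\lceil(k-1)/(r-1)\rceil$ and pass to a subcode of size $q^k$, which is
possible by \eqref{eq:translate}.  Otherwise \eqref{eq:main} coincides with
\eqref{eq:pklk}, and the linear codes of \cite{prakash2012} attain it.
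\end{proof}

Table~\ref{tab:defect} compares the two terms of \eqref{eq:main}.

\begin{table}[!t]
\caption{Least value of $n-k+1-d$ under one-sided locality, for large $n$
divisible by $R$ and suitable large $q$.}
\label{tab:defect}
\centering
\small
\begin{tabular}{@{}ccc@{}}
\toprule
$(r,\delta,k)$ & Linear codes & All codes\\
\midrule
$(2,5,9)$    & $16$ & $8$\\
$(3,3,31)$   & $20$ & $15$\\
$(3,4,7)$    & $6$  & $3$\\
$(4,5,13)$   & $12$ & $4$\\
$(4,10,13)$  & $27$ & $4$\\
$(10,11,91)$ & $90$ & $10$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[separation from the three-block LP]
\label{cor:separation}
Suppose that $\lambda(s)>\kappa(s)$, and let $n$ be sufficiently large and
$d=n-s+1$.  For infinitely many $q$,
\[
 \frac{\Mone(q,n,d,r,\delta)}{U_{\mathrm{3blk}}(q,n,d,r,\delta)}
 \ge C_n^{-1}q^{\lambda(s)-\kappa(s)}.
\]
If $(r,\delta)\ne(2,3)$, the exponent $\lambda(s)-\kappa(s)$ grows linearly
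with $s$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:construction} with Proposition~\ref{prop:lp}.  By
\eqref{eq:kappa-lambda},
\[
 \lambda(s)-\kappa(s)=\frac{(r-1)(\delta-2)-1}{rR}\,s+O(1).\qedhere
\]
\end{proof}

\begin{remark}[a one-sided LP]
\label{rem:one-sided-lp}
The derivation of \eqref{eq:lp-centered} and \eqref{eq:lp-positive} in
\cite{kx2026} applies to any choice of helper sets.  Deleting the collision
inequalities and the zeros \eqref{eq:lp-zero} with $b=0$ therefore gives an
LP that bounds $\Mone$.  By Corollary~\ref{cor:separation}, this deletion
can raise the optimum by an arbitrarily large power of $q$.
\end{remark}

The lengths supplied by Lemma~\ref{lem:family} are very large.  The gain
already appears at length ten.

\begin{proposition}[a short optimal code]
\label{prop:petersen}
We have $\Mone(16,10,7,2,3)=1024$.  A code with these parameters that is
linear, or that has local-distance locality, has at most $256$ words.
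\end{proposition}

\begin{proof}
Here $s=4$, $\lambda(4)=5/2$, and $\kappa(4)=2$.  Since $3\in\Lambda$ and
$4$ is not exceptional, the upper bounds follow from Theorem~\ref{thm:size}
and Section~\ref{sec:preliminaries}.

Take the Petersen graph with outer edges $u_ju_{j+1}$, inner edges
$v_jv_{j+2}$, and spokes $u_jv_j$, where $j\in\mathbb Z_5$.  Label its edges
by elements of $\F_4=\{0,1,\omega,\omega+1\}$ so that the three labels at
each vertex sum to zero.  These labelings form a space of dimension
$15-10+1=6$.  Each vertex stores its three labels, which is a symbol from an
alphabet of size $16$.  Any two neighbors of a vertex supply two of its
labels and hence the third.  This is one-sided $(2,3)$-locality.  Impose the
further condition
\begin{equation}
 \sum(\text{outer labels})+\omega\sum(\text{inner labels})=0.
\label{eq:petersen}
\end{equation}
At least $4^5=1024$ labelings remain.

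Suppose that one of them is nonzero and has at most six nonzero symbols.
Its nonzero edges form a graph on at most six vertices, with minimum degree
at least two and girth at least five.  This graph is a $5$-cycle or a
$6$-cycle, and its edges all carry the same label.  If it has $n_o$ outer
and $n_\iota$ inner edges, then \eqref{eq:petersen} forces both numbers to
be even.  A cycle uses an even number of spokes, so $n_o+n_\iota$ is odd for
a $5$-cycle.  A $6$-cycle uses exactly two spokes, joined by an outer path
and an inner path, so $n_o=n_\iota=2$.  The indices of the two spokes would
then differ by $\pm2$ and also by $\pm4$ modulo $5$, which is impossible.
Hence the minimum distance is at least seven.
\end{proof}

\section{Asymptotic rates}
\label{sec:asymptotic}

For $0<\Delta<1$, define
\[
 \rho(\Delta)=\limsup_{n\to\infty}\ \sup_q\
 \frac1n\log_q\Mone(q,n,\lceil\Delta n\rceil,r,\delta).
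\]
The alphabet may grow with $n$.  By Section~\ref{sec:preliminaries}, the
same quantity for linear codes, or for local-distance locality, equals
$r(1-\Delta)/R$ for every $\Delta$.

Theorem~\ref{thm:construction} does not give codes of positive rate.  When
$h<2r$, generic codes on graphs do.

\begin{lemma}[generic graph codes]
\label{lem:graph}
Let $h<2r$, let $1\le s\le n$, and let $\Gamma$ be an $h$-regular graph on
$[n]$.  Write $e(W)$ for the number of edges inside $W$, and put
\[
 k_0=\min_{|W|\ge s}\bigl(r|W|-e(W)\bigr).
\]
For every sufficiently large prime power $Q$, there is an additive code over
$\F_{Q^r}$ with one-sided $(r,\delta)$-locality, length $n$, minimum
distance at least $n-s+1$, and at least $Q^{k_0}$ words.
\end{lemma}

\begin{proof}
Give each vertex $v$ a symbol $x_v\in\F_Q^r$.  For each edge $uv$, impose one
$\F_Q$-linear check on $(x_u,x_v)$.  Impose also $g=rn-hn/2-k_0\ge0$ checks
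on all the symbols.  The solution space has dimension at least $k_0$.  Regard
all coefficients of the checks as independent indeterminates.

Let $E$ be a set of $n-s$ vertices, and consider its $r|E|$ columns in the
parity-check matrix.  Take a nonempty subset of these columns, let
$E'\subseteq E$ be the set of vertices that they belong to, and put
$W=[n]\setminus E'$.  The number of rows that meet these columns is
\[
 \frac{hn}{2}-e(W)+g=rn-e(W)-k_0\ge r|E'|,
\]
because $|W|\ge s$.  By Hall's theorem, the columns of $E$ can be matched to
distinct rows.  Hence one of their maximal minors is a nonzero polynomial.
For each vertex $v$ and each set of $r$ edges at $v$, the minor on those
rows and the columns of $v$ is also a nonzero polynomial.

For large $Q$, choose the coefficients so that none of these minors
vanishes.  The minors of the first kind give the minimum distance.  Those of
the second kind show that any $r$ neighbors of $v$ determine $x_v$.
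\end{proof}

\begin{theorem}[the two ends of the rate function]
\label{thm:asymptotic}
Let $r\ge2$ and $\delta\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every $\Delta$,
$\ \frac rR(1-\Delta)\le\rho(\Delta)\le\frac{r-1}{r}(1-\Delta)$.
\item There is $\Delta_0=\Delta_0(r,\delta)>0$ such that
$\rho(\Delta)=\frac rR(1-\Delta)$ for $\Delta<\Delta_0$.
\item If $\delta\le r+1$, then $\rho(\Delta)/(1-\Delta)\to\frac{r-1}{r}$ as
$\Delta\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound is given by the linear codes of \cite{prakash2012}, and
the upper bound by \eqref{eq:size-floor}.

(b) Put $\Delta_0=\gamma/(2h)$, with $\gamma$ from Lemma~\ref{lem:closed}.
We show that $d\le\Delta_0n$ implies
\begin{equation}
 \log_qM\le\frac rR(n-d)+r.
\label{eq:small-distance}
\end{equation}
Suppose that $n'$ coordinates lie in no group, and fix an ordering of $[n]$
with at least $(\delta-1)n/R+\gamma n'$ late elements.  If $n'\ge n/2$, then
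\eqref{eq:late} gives $\log_qM\le rn/R-\gamma n/2\le rn/R-d$, which implies
\eqref{eq:small-distance}.

Otherwise there are more than $n/(2R)$ groups.  Together they receive at
most $hn'$ arcs from outside.  Delete the $g=\lfloor(d-1)/R\rfloor$ groups
that receive the fewest such arcs, and let $U$ be the remaining set.  The
number of arcs from $U$ into the deleted groups is at most
\[
 g\cdot\frac{2Rhn'}{n}\le\frac{2hd}{n}\,n'\le\gamma n'.
\]
Each group contains exactly $\delta-1$ late elements.  A late element of $U$
with no deleted helper is determined by its predecessors in $U$.  Therefore
\[
 \eta(U)\ge\frac{\delta-1}{R}n+\gamma n'-g(\delta-1)-\gamma n'
 =\frac{\delta-1}{R}|U|.
\]
Since $n-d+1\le|U|\le n-d+R$, we get $\log_qM=H(U)\le r|U|/R$, and
\eqref{eq:small-distance} follows.

(c) Here $3\le h\le2r-1$.  Fix $0<\varepsilon<1$.  We use the small-set
expansion of random regular graphs \cite[Section~4.6]{hlw2006}: there is
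$\alpha>0$ such that, for all large even $n$, some $h$-regular graph on $[n]$
has $e(W)\le(1+\varepsilon)|W|$ whenever $|W|\le\alpha n$.  For larger $W$,
we have $r|W|-e(W)\ge(r-h/2)|W|\ge\alpha n/2$.  Thus, in
Lemma~\ref{lem:graph},
\[
 k_0\ge\min\{(r-1-\varepsilon)s,\ \alpha n/2\}.
\]
If $1-\Delta<\alpha/(2r)$, the first term is the smaller one for large $n$.
Hence $\rho(\Delta)\ge(r-1-\varepsilon)(1-\Delta)/r$ for these $\Delta$.
Together with (a), this proves (c).
\end{proof}

For $(r,\delta)=(2,3)$, the two bounds in (a) coincide.  For $r\ge3$ and
$3\le\delta\le r+1$, the function $\rho$ follows the line given by
\eqref{eq:pklk} near $\Delta=0$ and lies strictly above it near $\Delta=1$.

\section{Conclusion}
\label{sec:conclusion}

The three-block distance distribution splits the local-distance condition
into a part that repairs the recovered coordinate and a part that does not.
Dropping the second part leaves the Singleton-type bound unchanged for linear
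codes.  For arbitrary codes with $r\ge2$ and $\delta\ge3$, it leads to
\eqref{eq:main}, which is sharp for long codes over large alphabets and whose
second term is independent of $\delta$.

Some questions remain open.  For the finitely many values of $n-d$ outside
$\Lambda$, we determine the largest integer dimension but not the exact
size.  For $\delta\ge r+2$, our codes that exceed \eqref{eq:pklk} have
vanishing rate, and we do not know whether
Theorem~\ref{thm:asymptotic}(c) still holds.  We also do not know whether
the LP of Remark~\ref{rem:one-sided-lp} is strong enough to prove
Theorem~\ref{thm:size}.

\begin{thebibliography}{99}

\bibitem{gopalan2012}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of
codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11,
pp.~6925--6934, 2012.

\bibitem{prakash2012}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes
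with a local-error-correction property,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2012, pp.~2776--2780.

\bibitem{westerback2015}
T.~Westerb\"ack, R.~Freij-Hollanti, and C.~Hollanti, ``Applications of
polymatroid theory to distributed storage systems,'' in \emph{Proc. 53rd
Allerton Conf.}, 2015, pp.~231--237.

\bibitem{kx2026}
M.-H. Kang and M.~Xiong, ``Linear programming bounds for locally recovery
codes II,'' arXiv:2609.16044, 2026.

\bibitem{kxhl2026}
M.-H. Kang, M.~Xiong, Y.~H. Hsieh, and P.-W. Lai, ``Multi-view block distance
distributions and linear programming bounds for locally recoverable codes
with availability,'' arXiv:2609.39230, 2026.

\bibitem{papailiopoulos2012}
D.~S. Papailiopoulos and A.~G. Dimakis, ``Locally repairable codes,''
arXiv:1206.3804, 2012.

\bibitem{forbes2013}
M.~Forbes and S.~Yekhanin, ``On the locality of codeword symbols in
non-linear codes,'' arXiv:1303.3921, 2013.

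\bibitem{kamath2012}
G.~M. Kamath, N.~Prakash, V.~Lalitha, and P.~V. Kumar, ``Codes with local
regeneration,'' arXiv:1211.1932, 2012.

\bibitem{lwx2026}
S.~Li, H.~Wei, and M.~Xiong, ``Moment-based linear programming bounds for
locally recoverable codes,'' arXiv:2608.05758, 2026.

\bibitem{wang2014}
A.~Wang and Z.~Zhang, ``Repair locality with multiple erasure tolerance,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6979--6987, 2014.

\bibitem{pamies2013}
L.~Pamies-Juarez, H.~D.~L. Hollmann, and F.~Oggier, ``Locally repairable
codes with multiple repair alternatives,'' arXiv:1302.5518, 2013.

\bibitem{ahmad2015}
I.~Ahmad and C.-C. Wang, ``Locally repairable regenerating codes: Node
unavailability and the insufficiency of stationary local repair,''
arXiv:1505.05124, 2015.

\bibitem{mazumdar2014}
A.~Mazumdar, ``Storage capacity of repairable networks,'' arXiv:1408.4862,
2014.

\bibitem{ackerman2010}
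E.~Ackerman, O.~Ben-Zwi, and G.~Wolfovitz, ``Combinatorial model and bounds
for target set selection,'' \emph{Theoret. Comput. Sci.}, vol.~411, 2010.

\bibitem{tbf2016}
I.~Tamo, A.~Barg, and A.~Frolov, ``Bounds on the parameters of locally
recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6,
pp.~3070--3083, 2016.

\bibitem{tanner1981}
R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~27, no.~5, 1981.

\bibitem{rashmi2011}
K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes
for distributed storage at the MSR and MBR points via a product-matrix
construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

\bibitem{elrouayheb2010}
S.~El~Rouayheb and K.~Ramchandran, ``Fractional repetition codes for repair
in distributed storage systems,'' in \emph{Proc. 48th Allerton Conf.}, 2010.

\bibitem{silberstein2015}
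N.~Silberstein and T.~Etzion, ``Optimal fractional repetition codes based on
graphs and designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, 2015.

\bibitem{han1978}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inform. Control}, vol.~36, no.~2, 1978.

\bibitem{hlw2006}
S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their
applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, no.~4, 2006.

\end{thebibliography}

\end{document}
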